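# Sharp Accuracy Ceilings for Biased Parsers in Unsupervised Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-down parser of Shen et al. (2018) is widely used to read phrase structure off the activations of language models. Dyer, Melis and Blunsom (2019) characterized the trees it can return and showed that they form a vanishing fraction of all binary trees. Parsers are evaluated on constituents, however, and an unreachable tree might still be recovered almost perfectly. We determine how many constituents the parser must miss when its scores are chosen optimally. We give an exact recursion for this number on every binary tree, and we show (1) that its maximum over gold trees with $m$ constituents is exactly $\lfloor (m-1)/2\rfloor$, and (2) that on a uniformly random binary tree with $n$ words it is asymptotically normal with mean $cn+O(1)$, where $0.14<c<0.15$. Thus, on all but an exponentially small fraction of trees, the best attainable $F_1$ lies between 85% and 86%. A linear loss remains even if the direction of the parser's bias is chosen optimally at every step.

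## 1 Introduction

A common way to look for syntax in a language model is to derive a score for each word and split the sentence recursively at its highest-scoring word (Shen et al., 2018, 2019). Dyer et al. (2019) showed that this procedure is incomplete. It returns exactly the binary trees whose bracketing avoids the string `)((`, for which reason they named it the $\overline{\mathrm{COO}}$ parser. They also counted these trees. Their results concern exact recovery, and leave open how much incompleteness costs under the span-based evaluation used in practice.

In this paper we determine that cost. We first extend the characterization to partial bracketings, and refine the count of recoverable trees to a count of all trees by their number of unavoidable errors (§3.1). We then give our two main results: the exact worst case for every size (§3.2), and a sharp threshold and limit law for the typical case (§3.3). Finally, we find the largest factor by which the direction of the bias can change the attainable accuracy (§3.4), and show that adapting the direction does not repair the parser (§4).

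The ceilings we obtain hold for every choice of scores, so they apply to any model evaluated with this parser.

## 2 $\overline{\mathrm{COO}}$ Parsers and Their Ceilings

The parser receives distinct real scores for the $n$ words of a sentence. In each span of at least two words, it finds the word with the highest score. If this word is first or last in the span, it is split off. Otherwise the *R-variant* splits the span immediately before the word, and the *L-variant* splits immediately after it. Both parts are then parsed recursively. We also consider a *free variant*, which may choose either side anew at each step.

Number the gaps of the sentence $0,\dots,n$. A *bracket* $\langle i,j\rangle$, where $j-i\ge2$, covers words $i+1,\dots,j$. It *opens* at gap $i$ and *closes* at gap $j$. A *gold bracketing* $G$ is a set of brackets, any two of which are nested or cover disjoint sets of words. We exclude the uninformative bracket $\langle0,n\rangle$ and write $m=|G|$. The bracketing need not be binary; if it is, then $m=n-2$.

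Let $d(G)$ be the minimum, over all scores, of the number of brackets of $G$ that the R-variant misses. Define $d_L(G)$ likewise for the L-variant, and $d_*(G)$ for the free variant, minimizing also over its choices of side. For $m\ge1$ the *ceiling* is
$$\varphi(G)=1-d(G)/m,$$
and $\varphi_L$ and $\varphi_*$ are defined in the same way. The ceiling is the best attainable unlabeled recall. For binary $G$ it is also the best attainable $F_1$. For general $G$ it is the ratio of the best attainable $F_1$ to that of a complete binary parser, because every binary output has $n-2$ brackets.

We write $x$ for a leaf, $(u\,v)$ for the binary tree with children $u$ and $v$, and $|t|$ for the number of leaves of $t$. A *subtree* consists of a node and all its descendants.

## 3 Analysis of the Ceiling

### 3.1 Distance from the support

Call a gap *blocked* in a set of brackets if at least one of them closes there and at least two open there.

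**Proposition 1.** *A gold bracketing is contained in some output of the R-variant if and only if it has no blocked gap. Hence $d(G)$ is the least number of brackets whose deletion from $G$ leaves no gap blocked.*

All proofs appear in Appendix A. For binary trees, the first assertion is Proposition 1 of Dyer et al. (2019).

One deletion can help at both ends of a bracket, so gaps cannot be treated separately. Two integers and two bits per subtree suffice to track the interaction. Assign to each binary tree $t$ a *state* $(P_t,Q_t,\eta_t,\iota_t)$ as follows, where $[\cdot]$ denotes an indicator and $\varepsilon_t=[t\ne x]$. A leaf has state $(0,0,0,0)$. For $t=(u\,v)$, put
$$\lambda=\eta_u\,[P_u\le Q_v],\qquad \rho=\iota_v\,[P_u\ge Q_v],$$
and set
$$
\begin{aligned}
P_t&=P_v+1-\rho, & Q_t&=Q_u+\varepsilon_u-\lambda,\\
\eta_t&=1-\lambda\rho, & \iota_t&=\varepsilon_u-\lambda+\lambda\iota_u(1-\rho).
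\end{aligned}\tag{1}
$$

**Proposition 2.** *We have $d(x)=0$ and*
$$d\big((u\,v)\big)=d(u)+d(v)+\min(P_u,Q_v).\tag{2}$$
*In particular, $d$ is computable on binary trees with $O(n)$ arithmetic operations. Moreover, every tree satisfies $0\le\iota_t\le\eta_t\le\varepsilon_t$, $\ \iota_t\le\min(P_t,Q_t)$, and $\varepsilon_t=[P_t\ge1]$.*

By the last identity, (1) defines an operation $s'\circ s''$ on states. Let $N_1(s)=[s=(0,0,0,0)]$ and
$$N_n(s)=\sum_{i=1}^{n-1}\ \sum_{s'\circ s''=s}y^{\min(P_{s'},\,Q_{s''})}\,N_i(s')\,N_{n-i}(s'').$$
Then the coefficient of $y^k$ in $\sum_sN_n(s)$ counts the $n$-word trees with exactly $k$ unavoidable errors. The constant term is the number $a_n$ of recoverable trees, which is the subject of Proposition 2 of Dyer et al. (2019).[^1]

[^1]: The sum in their recurrence should begin at $k=3$. It then gives the sequence they cite, $1,1,2,5,13,35,\dots$ (OEIS A082582). Its known generating function shows that the exponential growth rate is about $3.383$, rather than the stated $2$. We use neither the recurrence nor the growth rate.

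### 3.2 Worst-case accuracy

**Proposition 3.** *Every gold bracketing with $m\ge1$ brackets, binary or not, satisfies*
$$d(G)\le\left\lfloor\frac{m-1}{2}\right\rfloor .$$
*For every $m$, some binary tree attains equality. In particular, the maximum of $d$ over binary trees with $n\ge3$ words is $\lfloor(n-3)/2\rfloor$.*

Suitable scores therefore always recover a strict majority of the gold constituents, and no more can be guaranteed. The extremal example is simple: a right-branching phrase followed by a left-branching phrase of about the same length.

### 3.3 Typical accuracy

Let $T_n$ be uniform among the $C_{n-1}$ binary trees with $n$ leaves, where $C_k$ is the $k$th Catalan number. To describe its ceiling, let $T$ be the random tree in which each node is independently a leaf or has two children, each with probability $1/2$. This tree is almost surely finite. Define
$$c=\sum_{k\ge1}\Pr(P_T\ge k)\,\Pr(Q_T\ge k).$$

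**Proposition 4.** *The following hold.*

1. *For every $\delta>0$ there is $\gamma>0$ such that $\Pr\big(|d(T_n)-cn|>\delta n\big)\le e^{-\gamma n}$ for all sufficiently large $n$.*
2. *There is $\sigma>0$ such that $\mathbb E\,d(T_n)=cn+O(1)$, $\operatorname{Var}d(T_n)=\sigma^2n+O(1)$, and $(d(T_n)-cn)/(\sigma\sqrt n)$ converges in distribution to a standard normal variable.*
3. *$0.14<c<0.15$.*

Consider the fraction of trees on which the parser can reach a given $F_1$. Dyer et al. (2019) found that it tends to zero for the target 100%. By Proposition 4, it tends to zero exponentially fast for every target above $1-c$, including 86%. It tends to one exponentially fast for every target below $1-c$, including 85%.

### 3.4 The effect of branching direction

The choice of variant changes the ceiling, by a factor that we can bound exactly.

**Proposition 5.** *Every nonempty gold bracketing satisfies*
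$$\tfrac23\,\varphi_*(G)\le\varphi(G)\le\varphi_*(G),$$
*and the same holds with $\varphi_L$ in place of $\varphi$. Hence $\frac23\le\varphi(G)/\varphi_L(G)\le\frac32$. For every $k\ge1$, some binary tree with $3k+2$ words has $\varphi_L=\varphi_*=1$ and $\varphi=\frac23$.*

## 4 Limits of Potential Fixes

Dyer et al. (2019) suggest that a directional bias could be defensible if its direction were learned. The free variant is at least as powerful as any such scheme, since it may consult the gold tree before choosing each side. It still makes a linear number of errors.

**Proposition 6.** *For $n\ge4$, the maximum of $d_*$ over binary trees with $n$ words is $\lfloor(n-4)/2\rfloor$. For every $\delta>0$, we have $d_*(T_n)\ge(\frac1{24}-\delta)n$ except with probability exponentially small in $n$.*

Comparing with Proposition 3, complete freedom of direction improves the worst case by at most one bracket. Removing the ceiling requires a different splitting rule, such as the gap or span scoring that Dyer et al. discuss.

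## 5 Related Work

The closest work is that of Dyer et al. (2019), whose two propositions describe the case $d=0$. Branching bias has since been examined by Li et al. (2020) and by Ishii and Miyao (2023). Li and Risteski (2021) prove that syntactic distances computed from limited context can fail to recover the most likely parse of a PCFG. Their obstruction lies in the information available to the scorer and concerns exact recovery. Ours lies in the decoder and concerns the number of correct spans. Best reachable $F_1$ also appears in dynamic oracles for transition systems (Cross and Huang, 2016). We know of no earlier determination of the worst-case or typical ceiling of the $\overline{\mathrm{COO}}$ parser.

Rowland (2010) enumerates binary trees that avoid contiguous patterns. If brackets are read as arcs, having no blocked gap means that every vertex has indegree zero or outdegree at most one. Degree conditions of this kind were studied in connection with directed cuts by Alon et al. (2007).

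Our proof of Proposition 3 borrows the device of averaging over a three-coloring from Fisk's (1978) proof of the art gallery theorem. Proposition 4 uses the subtree-counting viewpoint of Aldous (1991) and Janson (2016), and the limit theory for functional equations in Drmota (2009).

## 6 Discussion

The incompleteness of the $\overline{\mathrm{COO}}$ parser persists when partial credit is given. Optimal scores lose almost half of the constituents on the worst trees, and about one in seven on typical long trees.

Uniform trees are not a model of any particular language, and the ceiling on a treebank may be quite different from $1-c$. For a binary treebank, Proposition 2 computes it in one pass. Reporting it beside $F_1$ would show how many errors the decoder forces, which matters especially in comparisons across languages (Proposition 5). We have not found a closed form for $c$, and we do not claim that the constant $1/24$ is optimal.

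## A Proofs of Propositions

Write $p_g$ and $q_g$ for the numbers of brackets closing and opening at gap $g$. In a binary tree, each interior gap $g$ separates the children of exactly one subtree $(u\,v)$. Then $p_g$ counts the internal nodes on the rightmost path of $u$, and $q_g$ counts those on the leftmost path of $v$. Deleting brackets never creates a blocked gap.

### A.1 Proof of Proposition 1

**Part 1: necessity.** Suppose the R-variant splits a span at $g$, and its output has $p_g\ge1$ and $q_g\ge1$. Both parts have at least two words, so the highest-scoring word is the first word of the right part. It is split off at the next step, which gives $q_g=1$. Thus neither the output nor any subset of it has a blocked gap.

**Part 2: sufficiency.** We use induction on the length of a span $\langle i,j\rangle$ that carries a bracketing with no blocked gap. Spans of at most two words are trivial. Discard $\langle i,j\rangle$ itself if it is present, since the parser produces it anyway.

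If some word $k$ lies in no bracket, select it. Otherwise the maximal brackets partition the span into at least two pieces. Let $\langle k-1,j\rangle$ be the last piece, and select word $k$. A bracket closes at gap $k-1$, so no second bracket opens there, and hence no other bracket contains word $k$.

In both cases, every bracket lies entirely to the left of word $k$, lies entirely to its right, or equals $\langle k-1,j\rangle$. Give word $k$ the highest score. The parser then produces whichever of the spans $\langle i,k-1\rangle$, $\langle k-1,j\rangle$ and $\langle k,j\rangle$ are nonempty. Choose the scores on each side of word $k$ by induction. ∎

### A.2 Proof of Proposition 2

In this proof the brackets of a non-leaf tree include its root bracket. This does not affect $d$, because the two end gaps cannot be blocked.

For $l\in\{0,1,\infty\}$ and $r\in\{0,\infty\}$, let $f_t(l,r)$ be the least number of deletions from $t$ that leave no blocked gap, at most $l$ brackets opening at its left end, and at most $r$ closing at its right end. By Proposition 1, $d(t)=f_t(\infty,\infty)$. We prove by induction that $0\le\iota_t\le\eta_t\le\varepsilon_t$ and that $f_t(l,r)-d(t)$ is given by the following table.

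| | $r=\infty$ | $r=0$ |
|---|---|---|
| $l=\infty$ | $0$ | $P_t$ |
| $l=1$ | $Q_t$ | $P_t+Q_t-\iota_t$ |
| $l=0$ | $Q_t+\varepsilon_t$ | $P_t+Q_t+\varepsilon_t-\eta_t$ |

For a leaf, all these quantities vanish. Let $t=(u\,v)$. If $\lambda=0$, then $\eta_t=1$ and $\iota_t=\varepsilon_u$. If $\lambda=1$, then $\varepsilon_u=1$, $\eta_t=1-\rho$ and $\iota_t=\iota_u\eta_t$. This proves the inequalities.

Let $e(l,r)$ be the optimum for the brackets of $t$ other than its root. The gap between $u$ and $v$ is unblocked exactly when no bracket closes there or at most one opens there. Therefore
$$e(l,r)=\min\{f_u(l,0)+f_v(\infty,r),\ f_u(l,\infty)+f_v(1,r)\}.$$
For $i,j\in\{0,1\}$, integrality gives
$$\min(P_u-i,\,Q_v-j)=\min(P_u,Q_v)-\max\big(i[P_u\le Q_v],\ j[P_u\ge Q_v]\big).$$
Also $\iota_u[P_u\le Q_v]=\lambda\iota_u$, since $\iota_u\le\eta_u$. Put $D=d(u)+d(v)+\min(P_u,Q_v)$. Substituting the tables for $u$ and $v$ yields
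$$
\begin{aligned}
e(\infty,\infty)&=D,\\
e(0,\infty)&=D+Q_u+\varepsilon_u-\lambda,\\
e(\infty,0)&=D+P_v-\rho,\\
e(1,0)&=D+Q_u+P_v-\max(\lambda\iota_u,\rho),\\
e(0,0)&=D+Q_u+\varepsilon_u+P_v-\max(\lambda,\rho).
\end{aligned}
$$

Now restore the root. It can be kept when $l=r=\infty$, so $d(t)=D$, which is (2). It must be deleted when $l=0$ or $r=0$, so $f_t(l,r)=1+e(l,r)$ in these cases. Finally,
$$f_t(1,\infty)=\min\{e(0,\infty),\,1+e(1,\infty)\}=e(0,\infty),$$
because at most one further deletion turns a solution for $l=1$ into one for $l=0$. Using $\max(i,j)=i+j-ij$ for bits, these values agree with the table under (1). This completes the induction.

Tightening a constraint cannot lower $f_t$, so the table gives $\iota_t\le P_t$ and $\iota_t\le Q_t$. For $t=(u\,v)$ it follows that $P_t\ge P_v+1-\iota_v\ge1$. ∎

We record two cases of (1) for later use:
$$
\begin{aligned}
&(x\,v)\text{ has state }(P_v+1,\,0,\,1,\,0),\\
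&(u\,x)\text{ has state }(1,\,Q_u+1,\,1,\,1)\quad\text{if }u\ne x.
\end{aligned}\tag{3}
$$

### A.3 Proof of Proposition 3

Let $V_1$ be the set of gaps with $q_g=1$, let $V_2$ be the set with $q_g\ge2$, and put $K=|V_1|+2|V_2|$. If $V_2$ is empty then $d(G)=0$, so assume it is not. We give two ways of deleting brackets, one effective for small $K$ and the other for large $K$.

We regard brackets as edges between gaps. A noncrossing set of such edges forms an outerplanar graph. An outerplanar graph on $k\ge1$ vertices is three-colorable and has at most $2k-2$ edges.

**Part 1: small $K$.** Delete every bracket that closes in $V_2$. No blocked gap remains. At most $|V_1|$ of the deleted brackets open in $V_1$. The others have both ends in $V_2$, so they number at most $2|V_2|-2$. Hence
$$d(G)\le K-2.\tag{4}$$

**Part 2: large $K$.** For each $g\in V_2$, let $\langle g,j\rangle$ and $\langle g,j'\rangle$, with $j<j'$, be the two longest brackets opening at $g$. Add an auxiliary edge from $j$ to $j'$ if none is present, and call $\langle g,j'\rangle$ its parent.

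Any bracket properly inside the parent lies within $\langle g,j\rangle$ or within $\langle j,j'\rangle$. So the auxiliary edge crosses no bracket. Nor do two auxiliary edges cross: their parents are distinct, and either they are disjoint or one lies within one of the two pieces of the other. We may therefore three-color the gaps so that every bracket and every auxiliary edge has differently colored ends.

Fix a color, say red. Keep all brackets that open at red gaps. At every other gap, keep one bracket that opens there and does not close at a red gap, if such a bracket exists. No kept bracket closes at a red gap, and at most one opens at any other gap. Thus no gap is blocked.

Now sum the number of kept brackets over the three choices of color. A gap in $V_1$ contributes $2=q_g+1$, since its bracket is lost only for the color of its closing gap. A gap in $V_2$ contributes $q_g$ for its own color. It contributes $1$ for each other color, because $j$ and $j'$ are colored differently. The total is $m+K$. Some color therefore keeps at least $(m+K)/3$ brackets, and
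$$3\,d(G)\le2m-K.\tag{5}$$
Adding (4) and (5) gives $4\,d(G)\le2m-2$, as required.

**Part 3: equality.** Let $W_{p,q}=(u\,v)$, where $u$ is fully right-branching with $p+1$ words and $v$ is fully left-branching with $q+1$ words. This tree has $m=p+q$. At its root split, $p$ brackets close and $q$ open, so $d(W_{p,q})\ge\min(p,q-1)$. Take $p=\lfloor(m-1)/2\rfloor$ and $q=m-p\ge p+1$. ∎

### A.4 Proof of Proposition 4

Let $U$ and $V$ be independent copies of $T$. Then $\Pr(T=t)=2^{1-2|t|}$ and $c=\mathbb E\min(P_U,Q_V)$.

**Part 1: concentration.** For a nonnegative function $h$ on non-leaf trees, let $S_h(t)$ be the sum of $h$ over the subtrees rooted at the internal nodes of $t$. We first show that
$$\theta<\mathbb E\,h\big((U\,V)\big)\quad\Longrightarrow\quad\Pr\big(S_h(T_n)\le\theta n\big)\le e^{-\Omega(n)}.\tag{6}$$
By monotone convergence, we may assume that $h$ has finite support.

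Encode a tree in preorder, writing 1 for an internal node and 0 for a leaf. No code is a proper prefix of another. Hence the occurrences of the code of $t$ inside the code of a tree correspond exactly to the subtrees equal to $t$. For any bit string of length $2n-1$, let $X$ be the sum over $t$ of $h(t)$ times the number of occurrences of the code of $t$. For independent fair bits,
$$\mathbb EX=2n\sum_th(t)2^{1-2|t|}+O(1)=n\,\mathbb E\,h\big((U\,V)\big)+O(1).$$
Changing one bit changes $X$ by at most a constant $L$. McDiarmid's (1989) inequality gives
$$\Pr(X\le\mathbb EX-s)\le\exp\!\big(-2s^2/((2n-1)L^2)\big)\qquad(s>0).$$
The string is the code of a tree with probability $C_{n-1}2^{1-2n}=\Theta(n^{-3/2})$. Conditionally on this event, $X$ is distributed as $S_h(T_n)$. This proves (6).

For $t=(u\,v)$, let $\tau(t)=\min(P_u,Q_v)$, and let $\kappa(t)$ count the internal nodes on the leftmost path of $v$. By (2), $d=S_\tau$. By (1), $Q$ increases by at most one from a left child to its parent, so $0\le\tau\le\kappa$. Each bracket opens at only one gap, so $S_\kappa(T_n)\le n$. Consequently
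$$S_\tau(T_n)=d(T_n)\le n-S_{\kappa-\tau}(T_n).$$
Since $\mathbb E\,\kappa((U\,V))=\sum_{k\ge1}2^{-k}=1$, the functions $\tau$ and $\kappa-\tau$ have means $c$ and $1-c$. Applying (6) to each proves the first assertion.

**Part 2: the limit law.** The states in (1) range over an infinite set. We obtain a single functional equation by cutting the tree at places where the state is forgotten.

Call a tree of the form $R(t)=((x\,t)\,x)$ a *reset*. By (2) and (3), every reset has state $(1,1,1,1)$, and $d(R(t))=d(t)$. Call a tree a *skeleton* if each of its reset subtrees equals $R(x)$. Let $k(s)$ be the number of these subtrees in a skeleton $s$; they are pairwise disjoint.

Replacing each maximal reset $R(t_i)$ of a tree by $R(x)$ gives a skeleton $s$. Whether a subtree is a reset depends only on which nodes within depth two of its root are leaves. So changing $t_i$ does not alter this property for any ancestor of $R(t_i)$. Trees therefore correspond bijectively to tuples $(s,t_1,\dots,t_{k(s)})$ with arbitrary trees $t_i$. Since all resets have the same state, (2) shows that the tree has distance $d(s)+\sum_id(t_i)$. Thus $F(z,y)=\sum_tz^{|t|}y^{d(t)}$ satisfies
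$$F=\Phi(z,y,F),\qquad\Phi(z,y,w)=\sum_{\text{skeletons }s}z^{|s|-k(s)}\,y^{d(s)}\,w^{k(s)}.$$

We use the following case of Theorem 2.23 of Drmota (2009).

> Let $\Phi$ be a power series with nonnegative coefficients, with $\Phi(0,y,w)\equiv0$ and $\Phi(z,y,0)\not\equiv0$. Let $F$ be the power series solving $F=\Phi(z,y,F)$, and suppose $[z^n]F(z,1)>0$ for all $n\ge1$. Suppose $\Phi$ converges in a neighborhood of a point $(z_0,1,w_0)$, with $z_0,w_0>0$, at which $\Phi=w_0$, $\Phi_w=1$, $\Phi_z>0$ and $\Phi_{ww}>0$. Then the random variables with probability generating functions $[z^n]F(z,y)/[z^n]F(z,1)$ have mean $\mu n+O(1)$ and variance $\sigma^2n+O(1)$, for constants $\mu$ and $\sigma\ge0$. If $\sigma>0$, they are asymptotically normal.

To check the hypotheses, put $\Psi(z,w)=\Phi(z,1,w)$. A skeleton is a leaf, or $R(x)$, or a pair of skeletons that does not form a reset. The pairs that do form a reset consist of $(x\,s)$ and $x$, for an arbitrary skeleton $s$. Hence
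$$\Psi=z+z^2w+\Psi^2-z^2\Psi,$$
so that
$$\Psi=\frac{1+z^2-\sqrt\Delta}{2},\qquad\Delta=(1+z^2)^2-4z-4z^2w.$$

At $w=1/2$ we have $\Delta=1-4z+z^4$, which is positive on $[0,1/4]$. By continuity and Pringsheim's theorem, $\Psi$ converges at some point with $z>1/4$ and $w>1/2$. Proposition 3 and $k(s)\le|s|/3$ give $d(s)\le|s|-k(s)$. Thus $\Phi(z,y,w)\le\Psi(zy,w)$ for $z,w\ge0$ and $y\ge1$, and $\Phi$ converges near $(1/4,1,1/2)$.

At that point $\sqrt\Delta=1/16$. So $\Phi=1/2$, $\Phi_w=z^2/\sqrt\Delta=1$, and $\Phi_{ww}=2z^4\Delta^{-3/2}>0$. Every term of $\Phi$ contains $z$, the leaf contributes the term $z$, and $[z^n]F(z,1)=C_{n-1}$. The theorem therefore applies, and Part 1 forces $\mu=c$.

It remains to show that $\sigma>0$. Let $M$ count the subtrees $R(t)$ of $T_n$ with $|t|=5$. By (6), $\mathbb EM=\Omega(n)$. All subtrees with seven leaves are disjoint, so changing one of these five-leaf trees $t$ neither creates nor destroys an occurrence. Condition on everything except the shapes of these $M$ trees. They are then independent and uniform among 14 shapes, and $d(T_n)$ is a constant plus the sum of their distances. One shape, $((x\,x)((x\,x)\,x))$, has distance 1, and the other 13 have distance 0. Hence
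$$\operatorname{Var}d(T_n)\ge\tfrac{13}{196}\,\mathbb EM=\Omega(n).$$

**Part 3: the constant.** Write $(P,Q,\eta,\iota)$ for the state of $T$, and put
$$\alpha_k=\Pr(P\ge k),\qquad\beta_k=\Pr(T\ne x,\ Q\ge k).$$
Then $\alpha_0=1$, $\alpha_1=\beta_0=\frac12$, and $c=\sum_{k\ge1}\alpha_k\beta_k$. Recall that $\eta=1$ implies $P\ge1$, and $\iota=1$ implies $Q\ge1$. From (1),
$$
\begin{aligned}
2\alpha_{k+1}&=\alpha_k-A_k,& A_k&=\mathbb E\big([P=k]\,\iota\,\alpha_Q\big)&&(k\ge1),\\
2\beta_{k+1}&=\beta_k-B_k,& B_k&=\mathbb E\big([Q=k]\,\eta\,\beta_P\big)&&(k\ge0).
\end{aligned}\tag{7}
$$
In particular, both sequences at least halve at each step, and $B_k\le\frac14(\beta_k-\beta_{k+1})$. By (3), the trees $(x\,v)$ with $P=k$ have $\iota=0$, and their total probability is $\frac14(\alpha_{k-1}-\alpha_k)\ge\frac14\alpha_k$. Hence $A_k\le\frac12(\frac34\alpha_k-\alpha_{k+1})$. Substitution in (7) gives
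$$\tfrac5{12}\le\frac{\alpha_{k+1}}{\alpha_k}\le\tfrac12\quad(k\ge1),\qquad\tfrac37\le\frac{\beta_{k+1}}{\beta_k}\le\tfrac12\quad(k\ge0).\tag{8}$$

We now sharpen the first terms by comparison with geometric variables. Let $Z$ be a nonnegative integer variable and let $0<r,s<1$. If $\Pr(Z\ge j)\le r^j$ for all $j$, then $\mathbb Es^Z\ge(1-r)/(1-rs)$. If $\Pr(Z\ge j)\ge r^j$ for all $j$, the reverse inequality holds.

*Bounds on $\alpha_2$.* By (3), the trees $(u\,x)$ contribute $A'=\frac18\mathbb E(\alpha_{Q+1}\mid T\ne x)$ to $A_1$. By (8),
$$\tfrac12(\tfrac5{12})^j\le\alpha_{j+1}\le\tfrac12(\tfrac12)^j,\qquad(\tfrac37)^j\le\Pr(Q\ge j\mid T\ne x)\le(\tfrac12)^j.$$
The comparison gives
$$\tfrac3{76}=\tfrac1{16}\cdot\tfrac{12}{19}\le A'\le\tfrac1{16}\cdot\tfrac8{11}=\tfrac1{22}.$$
The trees with $P=1$ whose right child is not a leaf have total probability $\frac14-\alpha_2=\frac12A_1$. They contribute at most $\frac14A_1$. Thus $\frac3{76}\le A_1\le\frac2{33}$, and
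$$\tfrac{29}{132}\le\alpha_2\le\tfrac{35}{152}<0.2303.$$

*Bounds on $\beta_1$.* The trees $(x\,v)$ contribute $B'=\frac14\mathbb E\beta_{P+1}$ to $B_0$. By (8), we have $\frac3{14}(\frac37)^j\le\beta_{j+1}\le\beta_12^{-j}$. We also have $\Pr(P\ge j)\le2^{-j}$ and $\Pr(P-1\ge j\mid T\ne x)\ge(\frac5{12})^j$. Hence
$$\tfrac3{88}=\tfrac3{56}\cdot\tfrac7{11}\le B'\le\tfrac{\beta_1}4\Big(\tfrac12+\tfrac14\cdot\tfrac{14}{19}\Big)=\tfrac{13}{76}\beta_1.$$
The other non-leaf trees with $Q=0$ have total probability $\frac14-\beta_1$, and on them $\beta_P\le\beta_1$. So
$$\tfrac3{88}\le B_0\le\beta_1\big(\tfrac8{19}-\beta_1\big)\le\tfrac{16}{361},$$
which gives
$$\tfrac{329}{1444}\le\beta_1\le\tfrac{41}{176}<0.233.$$

*A bound on $\beta_2$.* The trees $(u\,x)$ with $u\ne x$ and $Q_u=0$ give $B_1\ge\frac14(\frac12-\beta_1)\beta_1$. Therefore
$$\beta_2\le\tfrac12\beta_1\big(\tfrac78+\tfrac14\beta_1\big)<0.1088.$$

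Finally, by (8), the ratio of consecutive terms of $\sum_{k\ge2}\alpha_k\beta_k$ lies between $\frac5{28}$ and $\frac14$. We conclude that
$$c\le\tfrac12\beta_1+\tfrac43\alpha_2\beta_2<0.1165+\tfrac43(0.2303)(0.1088)<0.15$$
and
$$c\ge\beta_1\Big(\tfrac12+\tfrac{29}{132}\cdot\tfrac37\cdot\tfrac{28}{23}\Big)\ge\tfrac{329}{1444}\cdot\tfrac{311}{506}=\tfrac{102319}{730664}>0.14.\qquad∎$$

### A.5 Proof of Proposition 5

**Part 1: the inequalities.** Every output of the free variant satisfies
$$\min(p_g,q_g)\le1\quad\text{for all }g.\tag{9}$$
Indeed, each split is adjacent to the highest-scoring word of its span. That word either forms a part by itself or is split off at the next step. So at most one bracket meets the gap on its side.

Let $H$ be the set of gold brackets in an optimal output of the free variant. It also satisfies (9). Visit the gaps from right to left. If the current gap is blocked in what remains of $H$, then exactly one bracket closes there. Delete that bracket, and mark two of the remaining brackets that open there.

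A marked bracket closes at a gap already visited, so it is never deleted. It is marked only once, since it opens at only one gap. Thus at least twice as many brackets survive as are deleted, and no gap remains blocked. Proposition 1 gives $m-d(G)\ge\frac23|H|$, that is, $\varphi\ge\frac23\varphi_*$.

The free variant can imitate the R-variant, so $\varphi\le\varphi_*$. Reflection gives both inequalities for $\varphi_L$.

**Part 2: equality.** Let $t_0=(x\,x)$ and $t_{j+1}=((x\,x)(t_j\,x))$. Then $t_k$ has $3k+2$ words and $m=3k$. Every gap has $p_g\le1$ or $q_g=0$, so the reflection of Proposition 1 gives $d_L(t_k)=0$.

For each $j<k$, the root split of $t_{j+1}$ is blocked by three brackets: its left child, its right child $(t_j\,x)$, and $t_j$. These $k$ triples are disjoint, so $d(t_k)\ge k$. Part 1 gives equality. ∎

### A.6 Proof of Proposition 6

**Part 1: the worst case.** By (9), $d_*(W_{p,q})\ge\min(p,q)-1$. Taking $p=\lfloor(n-2)/2\rfloor$ and $q=n-2-p$ gives the lower bound.

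For the upper bound, we prove $d_*(t)\le\max(0,\lfloor(n-4)/2\rfloor)$ by induction on $n=|t|$. A single word is trivial. If a child of the root is a leaf, give that word the highest score and apply induction to the other child.

Otherwise, there are $n-4$ brackets besides the root and its two children. Delete those among them that are left children. Distinct right children open at distinct interior gaps, so no gap is now blocked. Thus $d(t)$ is at most the number of left children among these $n-4$ brackets. By reflection, $d_L(t)$ is at most the number of right children among them. Therefore
$$d_*(t)\le\min(d(t),d_L(t))\le\lfloor(n-4)/2\rfloor.$$

**Part 2: the typical case.** Compute $p_g$ and $q_g$ in the gold tree. By (9), the free variant misses at least $\max(0,\min(p_g,q_g)-1)$ of the gold brackets that meet gap $g$. Let $h((u\,v))$ be this quantity at the gap between $u$ and $v$. Each bracket meets two gaps, so $d_*\ge\frac12S_h$.

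At the root split of $(U\,V)$, the counts $p_g$ and $q_g$ are independent, and each is at least $k$ with probability $2^{-k}$. Hence
$$\mathbb E\,h\big((U\,V)\big)=\sum_{k\ge2}4^{-k}=\tfrac1{12},$$
and (6) completes the proof. ∎
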